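# EXACT THRESHOLDS FOR PERFECT CLASSIFICATION BY LIPSCHITZ GRAPH ATTENTION ON THE CONTEXTUAL STOCHASTIC BLOCK MODEL

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider one layer Graph Attention Networks (GAT) whose score is any $L$-Lipschitz function of $k$-dimensional queries and keys, with $k$ fixed. All parameters may depend on the graph, the features and the labels. The data follow the two-class contextual stochastic block model (CSBM) with feature dimension $n^{o(1)}$, comparable edge probabilities $p,q$ well above the exact recovery threshold, and average degree $\log^2 n\ll\Delta\le n^{1-\Omega(1)}$.

*How large can $L$ be while GAT still needs the same distance between the means as graph convolution (GCN), up to a constant?* Up to factors $n^{o(1)}$, the answer is $\min\{\sqrt n,(\sqrt p-\sqrt q)^{-2}\}$ for $k=1$ and $(n\Delta)^{1/(2k)}/\sqrt\Delta$ for $k\ge2$. Beyond this value GAT can classify every node even if the features are pure noise.

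*What is the constant for smaller $L$?* We determine it exactly, together with the exponent of the least number of errors, except at one boundary exponent of $L$ for each $k$. For example, if $k=L=1$ and $\Delta=n^\delta$, then GAT needs $\sqrt{1-\delta/4}$ times the distance that GCN needs.

## 1 Introduction

Graph attention (Veličković et al., 2018) replaces the uniform neighborhood average of graph convolution (Kipf & Welling, 2017) by a weighted one. The CSBM (Deshpande et al., 2018) is a standard model for measuring what the weights gain. In this model, Anonymous (2023) proposes a dichotomy for perfect classification: Lipschitz attention has the threshold of GCN up to a constant, while non-Lipschitz attention does better.

The negative results behind this dichotomy fix the vector $w$ and use a score that depends on the labels but not on the features. "Lipschitz" is modeled there by a bounded score. That paper leaves both a data-dependent $w$ and a data-dependent score open. We allow both, constrain only the Lipschitz constant of the score in the node features, and find how far the dichotomy extends. Under Assumption 1 below, our contributions are as follows.

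1. *Regime where every Lipschitz GAT fails.* Theorem 1 gives an explicit threshold below which all $L$-Lipschitz layers simultaneously make polynomially many errors. It needs no margin, and the attention coefficients may be far from uniform.
2. *Regime where Lipschitz GAT succeeds.* Theorem 2 matches the threshold, including its constant, and the exponent of the number of errors, except at one boundary exponent of $L$ for each $k$.
3. *The location of the dichotomy.* With scalar queries and keys, GAT stays within a constant of GCN up to a polynomially large $L$. With three-dimensional queries and keys and $\Delta\ge n^{1/2+\Omega(1)}$, a $1$-Lipschitz score already classifies perfectly when the means coincide (Section 6).

## 2 Previous work

Baranwal et al. (2021) study linear separability after one graph convolution on the CSBM. The closest works on attention are Anonymous (2023) and Fountoulakis et al. (2023). Both prove failure, up to unspecified constants, for oracle scores that are independent of the node features, and the latter conjectures failure for general attention. Fountoulakis et al. (2022) treat Lipschitz functions of independent edge features, with $w$ fixed. Javaloy et al. (2023) and Ma et al. (2025) obtain positive results for particular scores, using convolved inputs or several layers. We know of no earlier lower bound in this model that is uniform over Lipschitz scores of the node features.

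Our question is related to the law of robustness of Bubeck & Sellke (2021), which bounds the Lipschitz constant of a function that fits noisy labels to a fixed accuracy. Here only signs must be fitted, the Lipschitz function sits inside a softmax, and the samples share a graph.

We borrow several techniques: the multiscale decomposition of a Lipschitz function (Dudley, 1969), Gaussian perturbation as in PAC-Bayes margin bounds (Langford & Shawe-Taylor, 2002), self-normalization by conditioning on magnitudes (Efron, 1969), and the extension formula of McShane (1934). Comparing two nodes through their uncommon neighbors follows Baranwal et al. (2021) and Anonymous (2023).

## 3 Preliminaries

The labels $y_1,\dots,y_n$ are independent uniform signs, with classes $C_1=\{i:y_i=1\}$ and $C_0=\{i:y_i=-1\}$. Put
$$\bar p=\frac{p+q}2,\qquad \lambda=\frac{p-q}{p+q},\qquad \Delta=n\bar p .$$
Given the labels, the features $X_i\sim N(y_i\mu,I_d)$ and the edges $a_{ij}=a_{ji}\sim\mathrm{Ber}(p_{ij})$, $i<j$, are independent, where $p_{ij}=\bar p(1+\lambda y_iy_j)\in\{p,q\}$. There are no self-loops, and $N_i$ is the set of neighbors of $i$.

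A *layer* consists of $w\in\mathbb R^d$, $b\in\mathbb R$, a matrix $W\in\mathbb R^{k\times d}$ of operator norm at most $1$, and a function $\alpha:\mathbb R^{2k}\to\mathbb R$ that is $L$-Lipschitz in the Euclidean norm. Its output is
$$\widehat x_i=\sum_{j\in N_i}\gamma_{ij}\,(w^TX_j+b),\qquad \gamma_{ij}=\frac{\exp\alpha(WX_i,WX_j)}{\sum_{l\in N_i}\exp\alpha(WX_i,WX_l)}.$$
Taking $k=1$ and $W=w^T$ gives the node-feature architecture of Anonymous (2023), and $\alpha=0$ gives GCN. Node $i$ is classified correctly if $y_i\widehat x_i>0$. We write $\mathrm{err}$ for the least number of misclassified nodes over all layers, for the given sample.

**Assumption 1.** *The integer $k$ is fixed and $k\le d=n^{o(1)}$. We have $p=\Theta(q)$, $\Delta=\omega(\log^2n)$ and $\lambda^2\Delta=\omega(\log n)$. For constants $\delta\in[0,1)$, $\nu,\beta\in\mathbb R$ and $s\ge0$,*
$$\Delta=n^{\delta+o(1)},\quad \lambda^2\bar p=n^{-\nu+o(1)},\quad L=n^{\beta+o(1)},\quad \lambda^2\Delta\|\mu\|^2=(2s+o(1))\log n .$$

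We assume this throughout. Since $\lambda^2\bar p=\Theta((\sqrt p-\sqrt q)^2)$, community detection recovers the partition exactly (Abbe, 2018). Note also that $\|\mu\|=o(1)$ and $\nu\ge1-\delta>0$. We abbreviate "with probability $1-o(1)$" by w.h.p.

Let $w_0=\operatorname{sign}(\lambda)\mu/\|\mu\|$, or any fixed unit vector if $\mu=0$. Set
$$x_j=w_0^TX_j,\qquad t_j=\mathbf E[y_j\mid X]=\tanh(\mu^TX_j),\qquad \ell=d\log^2n=n^{o(1)}.$$

**Definition 1.** *Event $\mathcal E$ states that the features and labels satisfy the following.*

1. *$\max_j\|X_j\|\le\ell$ and $\max_j|x_j|\le2\sqrt{\log n}$.*
2. *$\sum_{j\in C}x_j^2=(1/2+o(1))n$ for each class $C$.*
3. *$\sum_jx_j=O(\sqrt{n\log n})$ and $\sum_jy_jx_j=\operatorname{sign}(\lambda)n\|\mu\|+O(\sqrt{n\log n})$.*

Gaussian tail bounds and Chernoff bounds give the next lemma.

**Lemma 1.** *W.h.p. $\mathcal E$ holds and all degrees lie in $[1,3\Delta]$.*

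Since $|t_j|\le\|\mu\||x_j|$, on $\mathcal E$ we have
$$\max_j|\lambda t_j|=O\Big(\frac{\log n}{\sqrt\Delta}\Big)=o(1),\qquad \sum_j|t_j|=o(n),\qquad \sum_{j\ne i}p_{ij}x_j^2=(1+o(1))\Delta. \tag{1}$$

We use the Berry–Esseen theorem in this form: if a sum of independent terms, each within $B$ of its mean, has variance $V^2$, then its distribution function is within $O(B/V)$ of the matching Gaussian one. The next lemma handles the dependence between rows of the adjacency matrix $A$ (see also Gavinsky et al., 2015).

**Lemma 2.** *Let $S$ be a sum of indicators that are functions of independent variables, each variable affecting at most $t$ indicators. Then $\Pr[S\ge2\mathbf ES+10t\log n]\le n^{-10}$. If $t=2$, then also $\Pr[S\le\mathbf ES/5]\le e^{-\mathbf ES/5}$.*

*Proof.* For nonnegative functions $F_a$ with this dependence, $\mathbf E\prod_aF_a\le\prod_a(\mathbf EF_a^t)^{1/t}$ (Finner, 1992). Hence $\mathbf Ee^{\pm S/t}\le\exp((e^{\pm1}-1)\mathbf ES/t)$. Apply Markov's inequality. □

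## 4 Limits of Lipschitz GAT for perfect classification

Write $a_+=\max(a,0)$ and define
$$\kappa=k\,(\beta+\delta/2)_+,\qquad \chi=\begin{cases}0&\text{if }k\ge2\text{ and }\kappa<\delta,\\(2\kappa-\delta)_+&\text{otherwise,}\end{cases}$$
$$\rho=\min\{1-s,\;2-2s-\kappa\},\qquad s^*=1-\max\Big\{\chi,\frac{\chi+\kappa}2\Big\}.$$
Then $s<s^*$ if and only if $\rho>\chi$, and in that case $\kappa<1$.

Informally, changing the scores by $\Delta^{-1/2}$ can move an output by one standard deviation. A layer can therefore give a separate intercept to each of $n^\kappa\approx(L\sqrt\Delta)^k$ groups of queries. This leaves about $n^\rho$ errors, and the layer can repair about $n^\chi$ errors individually.

### 4.1 Warm-up: weights that do not depend on the edges

For $v\in\mathbb R^n$, $i\in C_1$, $i'\in C_0$ and $T\subseteq[n]$, define
$$D_{ii'}(v)=\sum_j(a_{ij}-a_{i'j})v_j,\qquad \|v\|_{ii'}^2=\sum_j(a_{ij}+a_{i'j})v_j^2,$$
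$$B_T(v)=\lambda\bar p\sum_{j\notin T}(y_j-t_j)v_j,\qquad V_T(v)^2=\bar p\sum_{j\notin T}v_j^2 .$$
The next definition says that, apart from its largest entries, $v$ is not much more correlated with the labels than the features explain.

**Definition 2.** *A vector $v$ is neutral if some set $T$ of size $\lceil1/\bar p\rceil$ satisfies $\tau:=\min_{j\in T}|v_j|>0$, $\max_{j\notin T}|v_j|\le9\tau$ and $|B_T(v)|\le V_T(v)$.*

**Proposition 1.** *Suppose $\kappa<1$. There is a constant $c_0>0$ with the following property. Fix $(X,y)\in\mathcal E$, a partition $\mathcal P$ of $[n]$ with*
$$|\mathcal P|\le n^{\kappa+o(1)},\qquad \sum_{I\in\mathcal P}\Big|\sum_{j\in I}y_j\Big|=o(n), \tag{2}$$
*and a neutral vector $v^I$ for each $I\in\mathcal P$. Call $i\in C_1\cap I$ and $i'\in C_0\cap I$ a conflict if $D_{ii'}(v^I)<-c_0\|v^I\|_{ii'}$. For every fixed $\varepsilon>0$ and large $n$, with probability at least $1-\exp(-n^{\rho-\varepsilon})$ over $A$, there are at least $n^{\rho-\varepsilon}$ disjoint conflicts.*

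*Proof. Step 1: removing the signal.* Let $P_i$ be the law of row $i$. Let $\tilde P_i$ be the product law with probabilities
$$\tilde p_{ij}=p_{ij}(1-\lambda y_it_j)=r_j+y_i\lambda\bar p(y_j-t_j)\quad(j\neq i),\qquad r_j=\bar p(1-\lambda^2y_jt_j).$$
By (1), $\tilde p_{ij}=(1+o(1))p_{ij}=\Theta(\bar p)$. Let $Q_i=d\tilde P_i/dP_i$. By Taylor expansion and (1), under $\tilde P_i$ the variable $\log Q_i$ has variance $O(\log n)$ and mean
$$(\tfrac12+o(1))\sum_{j\ne i}p_{ij}\lambda^2t_j^2\le(s+o(1))\log n .$$
With $\pi=n^{-s-\varepsilon/4}$, Chebyshev's inequality gives $\tilde P_i[Q_i\le1/\pi]=1-o(1)$.

*Step 2: events that force a conflict.* Fix $I$. Let $T,\tau$ witness that $v=v^I$ is neutral, and put $V=V_T(v)$. For $i\in I$ let $R_i=y_i\sum_{j\notin T}(a_{ij}-r_j)v_j$. Under $\tilde P_i$ its mean is $B_T(v)+O(\bar p\tau)\le V+\tau$, and its terms are within $9\tau$ of their means. Its variance is $O(V^2)$, and is $\Theta(V^2)$ if $V\ge\tau$.

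If $V/\tau$ exceeds a large constant, Berry–Esseen gives $\tilde P_i[R_i\le-V]=\Omega(1)$. Otherwise Chebyshev's inequality gives $R_i\le O(\tau)$ with probability at least $1/2$. Combining this with Markov's inequality, there are constants $K_1,K_2\ge1$ such that with $\tilde P_i$-probability $\Omega(1)$,
$$R_i\le-V+K_1\tau,\qquad \sum_{j\notin T}a_{ij}v_j^2\le K_2V^2. \tag{3}$$

At least half of the entries of $v$ on $T$ have a common sign. Let $\mathcal F_i$ be the event that (3) holds and that:

- if $y_i$ has this sign, then $i$ has no neighbor in $T$;
- otherwise $i$ has exactly $\lceil4K_1\rceil$ neighbors in $T$, all with entries of this sign.

This requirement is independent of (3). It has probability $\Omega(1)$, because $\tilde p_{ij}=\Theta(1/|T|)$ and $|T|\to\infty$. So $\tilde P_i[\mathcal F_i]=\Omega(1)$.

Suppose that $\mathcal F_i$ and $\mathcal F_{i'}$ hold, with $i\in C_1\cap I$ and $i'\in C_0\cap I$. Let $\Sigma\ge4K_1\tau$ be the sum of $|v_j|$ over their neighbors in $T$. Then
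$$D_{ii'}(v)=R_i+R_{i'}-\Sigma\le-2V-\Sigma/2,\qquad \|v\|_{ii'}\le\sqrt{2K_2}\,V+\Sigma .$$
For a small enough constant $c_0$, this is a conflict.

*Step 3: counting.* Given $A$, mark each node $i$ independently with probability $\pi Q_i\mathbf 1\{\mathcal F_i,\ Q_i\le1/\pi\}$. For any event $\mathcal G$ determined by row $i$,
$$\Pr[i\text{ is marked},\ \mathcal G]=\pi\,\tilde P_i[\mathcal G,\ \mathcal F_i,\ Q_i\le1/\pi].$$
So $i$ is marked with probability $\Omega(\pi)$ given that one specified entry of its row is $0$. It is marked with probability at most $2\pi$ given any values of two specified entries. A set of rows is independent given the entries they share. Hence any two nodes are both marked with probability $\Omega(\pi^2)$, and any three with probability at most $8\pi^3$.

Let $m=\lfloor\min(n/|\mathcal P|,1/\pi)/\log n\rfloor\geq1$. A *block* consists of $m$ nodes of each class from one cell. By (2) we can choose at least $n/(3m)$ disjoint blocks. A block has exactly one marked node of each class with probability at least
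$$m^2\big(\Omega(\pi^2)-16m\pi^3\big)=\Omega(m^2\pi^2),$$
and it then contains a conflict. So the expected number of blocks containing a conflict is $\Omega(nm\pi^2)\ge n^{\rho-\varepsilon/2-o(1)}$. Each edge affects at most two blocks, and Lemma 2 finishes the proof. □

### 4.2 Regime where every Lipschitz GAT fails

**Theorem 1.** *Under Assumption 1, suppose that $s<s^*$. If $k=1$, suppose also that $\beta<\nu$. Then for every fixed $\varepsilon>0$, w.h.p. $\mathrm{err}\ge n^{\rho-\varepsilon}$. In particular, w.h.p. no layer classifies perfectly.*

We show that a random guess that ignores the edges imitates any given layer with probability at least $\exp(-n^{\chi+o(1)})$. By Proposition 1, such a guess is far less likely than that to avoid conflicts.

*Proof.* We may assume $\varepsilon<\rho-\chi$. Replacing $L$ by $\max(L,\Delta^{-1/2})$ enlarges the class of layers and preserves $\kappa$ and the hypotheses. Thus $\kappa=k(\beta+\delta/2)<1$. We normalize $\alpha(0,0)=0$, so on $\mathcal E$ all scores have absolute value at most $2L\ell\le n$. We ignore $(w,b)=0$, which misclassifies every node.

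*Step 1: finite families that depend only on $X$.* Let $\mathcal W$ be a smallest $n^{-3}$-net of the admissible matrices in operator norm.

Regard $u_j=w^TX_j+b$ as a linear form in $(w,b)$. Consider the signs of all forms $u_j$ and $u_j\pm e^{a/n}u_{j'}$, for integers $|a|\le n^3$. For each sign pattern attained by a nonzero $(w,b)$, choose one such point, and let $\mathcal U$ be the set of resulting vectors $u\in\mathbb R^n$. Polynomially many hyperplanes in $\mathbb R^{d+1}$ create $n^{O(d)}$ faces, so $|\mathcal W||\mathcal U|\le n^{O(d)}$. Almost surely each $u\in\mathcal U$ has at most $d$ zero entries.

Let $H=\lceil\log_2(\sqrt\Delta\log n)\rceil$. For $0\le h\le H$ take nested grids in $\mathbb R^k$ whose cubes have diameter $2^{-h}/(10L)$. For each $W\in\mathcal W$, the positions of the points $WX_j$ define nested partitions $\mathcal P_0,\dots,\mathcal P_H$ of $[n]$, with
$$|\mathcal P_h|\le n^{o(1)}m_h^k,\qquad m_h:=\max(1,2^hL)\le n^{\beta+\delta/2+o(1)}. \tag{4}$$

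Write $u\mathbf 1_J$ for $u$ with its entries outside $J$ set to zero. We claim that w.h.p. the following hold for all $W\in\mathcal W$, $u\in\mathcal U$, $h$ and $J\in\mathcal P_h$.

- (a) $|D_{ii'}(u\mathbf 1_J)|\le\ell\|u\mathbf 1_J\|_{ii'}$ for all $i\in C_1$ and $i'\in C_0$.
- (b) $|\sum_{j\in J'}(y_j-t_j)u_j|\le\ell\|u\mathbf 1_{J'}\|$ for every initial segment $J'$ of $J$, ordered by $|u_j|$ and then by index.
- (c) $\mathcal P_H$ satisfies (2).

Given $X$, the labels are independent with means $t_j$. By Hoeffding's inequality, each instance of (b) fails with probability at most $2e^{-\ell^2/2}$. The same is true of $|\sum_{j\in I}(y_j-t_j)|\le\ell\sqrt{|I|}$. Summing the latter over $I\in\mathcal P_H$ and using (1) gives (c), since $\ell\sqrt{n|\mathcal P_H|}=o(n)$.

For (a), condition on $X$ and on $y_i=1$, $y_{i'}=-1$, but not on the other labels. Condition also on the set $U$ of $j\notin\{i,i'\}$ with $a_{ij}\ne a_{i'j}$. By Lemma 1 we need only consider $|U|\le6\Delta$. The differences $a_{ij}-a_{i'j}$, $j\in U$, are independent signs with means
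$$\frac{t_j(p-q)}{p+q-2pq}=O(\log n/\sqrt\Delta).$$
By Cauchy–Schwarz and Hoeffding, they contribute at most $(O(\log n)+\ell/2)\|u\mathbf 1_{J\cap U}\|$, except with probability $2e^{-\ell^2/8}$. The terms $j=i,i'$ contribute at most $\sqrt2\|u\mathbf 1_J\|_{ii'}$. A union bound over the $n^{O(d)}$ instances proves the claim. Steps 2–4 assume (a)–(c) and the conclusion of Lemma 1.

*Step 2: describing a layer.* A *sketch* consists of $W\in\mathcal W$, $u\in\mathcal U$ and a function $\alpha_0:\mathcal P_0^2\to\mathbb Z\cap[-n,n]$. The definitions give $2k\beta_+\le\chi$, so by (4) there are at most $\exp(n^{\chi+o(1)})$ sketches.

Given a sketch, an array $g=(g_h)_{1\le h\le H}$ with $g_h:\mathcal P_h^2\to\mathbb R$, and $I\in\mathcal P_H$, define
$$v^I_j(g)=e^{\alpha_0(I,j)}u_j\Big(1+\sum_{h=1}^Hg_h(I,j)\Big).$$
Here each argument stands for the cell of the appropriate level that contains it.

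Now take any layer $(w,b,W^*,\alpha)$ and put $u_j^*=w^TX_j+b$. Choose $W\in\mathcal W$ nearest to $W^*$, and $u\in\mathcal U$ with the sign pattern of $u^*$. For $I,J\in\mathcal P_h$ let $\alpha_h(I,J)=\alpha(WX_{\min I},WX_{\min J})$, rounded to the nearest integer when $h=0$. This defines a sketch, and $|\alpha_h-\alpha_0|\le0.7$. Put
$$\theta_h=e^{-\alpha_0}(e^{\alpha_h}-e^{\alpha_{h-1}}),\qquad\text{so that}\qquad v_j^I(\theta)=e^{\alpha_H(I,j)}u_j .$$

The Lipschitz condition gives $|\theta_h|=O(2^{-h})$. It also gives $|\theta_h|=O(L\ell)$, because $\alpha_0=0$ when $2L\ell<1/2$. Hence $|\theta_h|=O(L\ell/m_h)$. By (4),
$$\|\theta\|^2\le n^{o(1)}\sum_hL^2m_h^{2k-2}\le n^{2\kappa-\delta+o(1)},\qquad \|\theta_h(I,\cdot)\|^2\le n^{o(1)}L^2m_h^{k-2}\le n^{\zeta+o(1)}. \tag{5}$$
These are Euclidean norms over cells, with $\zeta=\beta$ for $k=1$ and $\zeta=\kappa-\delta$ for $k\ge2$. In both cases $|\mathcal P_0|\le n^{\zeta_++o(1)}$ and $\zeta_+<\nu$.

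*Step 3: properties of $v^I(\theta)$.* Fix $I\in\mathcal P_H$ and write $v^0=v^I(0)$ and $v=v^I(\theta)$. Let $i\in I$ be correctly classified, and let $j^*$ maximize $|u_j^*|$ over $N_i$. Then $u^*_{j^*}\neq0$, and we may multiply $u^*$ by a positive number so that $u^*_{j^*}=u_{j^*}$.

By the choice of $u$, each $j\in N_i$ satisfies either $u_j^*=(1+O(1/n))u_j$ or $|u_j|,|u_j^*|\le e^{-n^2}|u_{j^*}|$. After weighting by the exponentiated scores, the terms of the second kind total at most $2ne^{2n-n^2}|v_{j^*}|$. Moreover $\alpha(W^*X_i,W^*X_j)=\alpha_H(I,j)+O(2^{-H})$. Therefore $y_i\widehat x_i>0$ implies
$$y_i\sum_{j\in N_i}v_j\ge-O(2^{-H})\sum_{j\in N_i}|v_j|\ge-O\Big(\frac1{\log n}\Big)\Big(\sum_{j\in N_i}v_j^2\Big)^{1/2}.$$
So any correctly classified $i\in C_1\cap I$ and $i'\in C_0\cap I$ satisfy
$$D_{ii'}(v)\ge-o(1)\|v^0\|_{ii'}. \tag{6}$$

Let $T$ consist of the last $\lceil1/\bar p\rceil$ indices when ordered by $|v^0_j|$ and then by index. The entries of $v^0$ on $T$ are nonzero. On any cell $J$ the vector $v^0$ is a positive multiple of $u$, so $J\setminus T$ is an initial segment of $J$. By (a) and (b), for $0\le h\le H$,
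$$\sum_{J\in\mathcal P_h}D_{ii'}(v^0\mathbf 1_J)^2\le\ell^2\|v^0\|_{ii'}^2,\qquad \sum_{J\in\mathcal P_h}B_T(v^0\mathbf 1_J)^2\le\ell^2\lambda^2\bar p\,V_T(v^0)^2. \tag{7}$$
Applying Cauchy–Schwarz at each level, and using (5) and $\zeta_+<\nu$, gives
$$|B_T(v)|\le\Big(|\mathcal P_0|^{1/2}+\sum_h\|\theta_h(I,\cdot)\|\Big)\ell|\lambda|\sqrt{\bar p}\,V_T(v^0)=o(1)V_T(v^0). \tag{8}$$

*Step 4: guessing $\theta$.* Let $\mathcal S$ be the set of arrays $g$ such that, for every $I$, the vector $\dot v=v^I(g)-v^0$ satisfies
$$|\dot v_j|\le\frac{|v^0_j|}{\ell},\qquad |D_{ii'}(\dot v)|\le\frac{\|v^0\|_{ii'}}{\ell},\qquad |B_T(\dot v)|\le\frac{V_T(v^0)}{\ell}$$
for all $j$, $i\in C_1\cap I$ and $i'\in C_0\cap I$. Since $\dot v$ is linear in $g$, the set $\mathcal S$ is symmetric. If $g\in\theta+\mathcal S$, then $v^I(g)$ is $v^0$ multiplied entrywise by numbers in $[1/3,3]$. By (8) every $v^I(g)$ is then neutral, and by (6) every conflict for these vectors contains a misclassified node.

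By (7), each of the $O(n^2)$ constraints defining $\mathcal S$ can be written as $|\sum_h\langle g_h(I,\cdot),z_h\rangle|\le1/\ell$ with all $\|z_h\|\le\ell$. We choose the law of $g$ in two cases.

If $k\ge2$ and $\kappa<\delta$, let $g=0$. Here $\zeta<0$, so (5) shows that $-\theta\in\mathcal S$, that is, $g\in\theta+\mathcal S$.

Otherwise let $g$ have independent $N(0,\ell^{-6})$ entries. Each constraint fails with probability at most $2e^{-\ell^2/(2H)}$, so $\Pr[g\in\mathcal S]\ge1/2$. By symmetry of $\mathcal S$,
$$\Pr[g\in\theta+\mathcal S]=e^{-\ell^6\|\theta\|^2/2}\,\mathbf E\big[\mathbf 1_{\mathcal S}(g)\cosh(\ell^6\langle\theta,g\rangle)\big]\ge\tfrac12e^{-\ell^6\|\theta\|^2/2}.$$
In both cases $\Pr[g\in\theta+\mathcal S]\ge\exp(-n^{\chi+o(1)})$, uniformly over layers.

*Step 5: averaging.* Define
$$F(A)=\sum_{\text{sketches}}\Pr_g\big[\text{all }v^I(g)\text{ are neutral and there are fewer than }n^{\rho-\varepsilon}\text{ disjoint conflicts}\big].$$
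By Step 4, outside an event of probability $o(1)$, $\mathrm{err}<n^{\rho-\varepsilon}$ implies $F(A)\ge\exp(-n^{\chi+o(1)})$.

Now condition only on $(X,y)$ satisfying $\mathcal E$ and (c). The sketches, the law of $g$ and neutrality do not involve $A$. So Proposition 1 gives $\mathbf EF(A)\le\exp(n^{\chi+o(1)}-n^{\rho-\varepsilon})$. Since $\rho-\varepsilon>\chi$, Markov's inequality completes the proof. □

## 5 Regime where Lipschitz GAT succeeds

**Theorem 2.** *Under Assumption 1, the following hold w.h.p.*

1. *If $s>s^*$, then $\mathrm{err}=0$, except possibly in the boundary case $k\ge2$, $\kappa=\delta>0$.*
2. *If $k=1$ and $\beta>\nu$, then $\mathrm{err}=0$, whatever the value of $s\ge0$.*
3. *If $s<s^*$, then $\mathrm{err}\le n^{\rho+\varepsilon}$ for any fixed $\varepsilon>0$.*

*The layers achieving this have $w=w_0$, $b=0$ and $\sup|\alpha|=o(1)$, and the first row of $W$ is $w_0^T$.*

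*Proof.* Fix $W$ with orthonormal rows, the first being $w_0^T$. Then $Z_j=WX_j$ has first coordinate $x_j$. Put
$$\Lambda=\sqrt{\Delta\log n},\qquad \eta=(\log n)^{-1/4},\qquad G_i=\sum_ja_{ij}x_j .$$
Probabilities over the edges are conditional on $(X,y)$ satisfying $\mathcal E$ and the other typical properties noted below.

On $\mathcal E$ we have $y_i\mathbf EG_i=(\sqrt{2s}+o(1))\Lambda$, and by (1) the variance of $G_i$ is $(1+o(1))\Delta$. For $i\in C_1$ and $i'\in C_0$, the difference $G_i-G_{i'}$ is also a sum over independent edges, with variance $(2+o(1))\Delta$. All terms are $O(\sqrt{\log n})=o(\Delta/\Lambda)$. Bernstein's inequality gives
$$\Pr[y_iG_i\le2\eta\Lambda]\le n^{-s+o(1)},\qquad \Pr[G_i-G_{i'}\le2\eta\Lambda]\le n^{-2s+o(1)}. \tag{9}$$
It also gives $\max_i|G_i|\le K\Lambda$ w.h.p., for a constant $K\ge1$. By (9), GCN makes at most $n^{1-s+o(1)}$ errors in expectation. This settles $s>1$, and also parts 1 and 3 when $\kappa=0$. From now on $\kappa>0$. Call $i$ *weak* if $y_iG_i\le\eta\Lambda$.

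Let $\varphi$ equal $1$ on $[2,3]$, vanish outside $[1,4]$, and be linear in between. We use scores
$$\alpha(z,z')=\log\big(1+f(z,z')\,\varphi(z'_1)/z'_1\big),$$
where the quotient is $0$ for $z'_1\notin[1,4]$. If $\sup|f|=o(\min(1,L))$ and $\mathrm{Lip}(f)=o(L)$, then $\alpha$ is $L$-Lipschitz and $\sup|\alpha|=o(1)$. We call such an $f$ *admissible*. The output $\widehat x_i$ has the sign of
$$G_i+\sum_ja_{ij}\varphi(x_j)f(Z_i,Z_j). \tag{10}$$

Let $\Phi=\bar p\sum_j\varphi(x_j)$. By Hoeffding's inequality, w.h.p. $\Phi=\Theta(\Delta)$ and $\sum_jy_j\varphi(x_j)=O(n\|\mu\|+\sqrt{n\log n})$. Bernstein's inequality then gives, w.h.p. for all $i$,
$$\sum_ja_{ij}\varphi(x_j)=\Phi+O(\Lambda)=(1+o(\eta))\Phi. \tag{11}$$

Constructions A–C use a constant $0<\kappa'<\min(\kappa,1)$ and the radius $r=n^{-\kappa'/k}$. Note that $\Lambda/(\Delta r)=o(L)$. Chernoff bounds on a grid show that w.h.p. every ball of radius $r$ contains $O(n^{1-\kappa'})$ of the points $Z_j$.

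**Construction A: local intercepts.** Call $i\in C_1$ and $i'\in C_0$ a *clash* if $\|Z_i-Z_{i'}\|\le r$ and $G_i-G_{i'}\le2\eta\Lambda$. Every clash contains a weak node. Let $\mathcal R$ be the set of weak nodes that belong to a clash. By (9), $\mathbf E|\mathcal R|\le n^{2-2s-\kappa'+o(1)}$. Define
$$g(z)=\max\Big\{-2K\Lambda,\ \max_{i\in C_1\setminus\mathcal R}\big(\eta\Lambda-G_i-4K\Lambda\|z-Z_i\|/r\big)\Big\}.$$
Then $|g|\le2K\Lambda$, and $f=g(z)/\Phi$ is admissible.

For $i\in C_1\setminus\mathcal R$ we have $G_i+g(Z_i)\ge\eta\Lambda$. For $i'\in C_0\setminus\mathcal R$, every term in the maximum defining $g(Z_{i'})$ is at most $-\eta\Lambda-G_{i'}$. For $i$ within distance $r$ this holds because $i,i'$ is not a clash. For the other terms it follows from $\max_i|G_i|\le K\Lambda$.

By (11), the expression (10) has the correct sign and absolute value at least $(1-o(1))\eta\Lambda$ at every node outside $\mathcal R$. Taking $\kappa'$ close to $\kappa$, and using the better of this layer and GCN, proves part 3. It also proves part 1 when $\chi=0$, since then $2-2s<\kappa<1$ and w.h.p. $\mathcal R$ is empty.

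**Construction B: storing the edges of weak nodes.** We prove part 1 for $\kappa>\delta$, where $s>s^*$ means $1-s<2\kappa-\delta$. Choose $\kappa'>\delta$ with $1-s<2\kappa'-\delta$. Let
$$E_\pm=\{(Z_l,Z_j):l\text{ weak},\ y_l=\pm1,\ j\in N_l\},\qquad f_\pm=\big(1-\mathrm{dist}(\cdot,E_\pm)/r\big)_+ .$$
The function $f=2K\Lambda(f_+-f_-)/\Phi$ is admissible.

Call $j\in N_i$ *spoiled* if $(Z_i,Z_j)$ is within $r$ of some $(Z_l,Z_{j'})$ with $l\ne i$ weak and $j'\in N_l$. At an unspoiled neighbor, $f_+-f_-$ equals $y_i$ if $i$ is weak and $0$ otherwise. By (10) and (11), it suffices to show that every node has $o(\eta\Delta)$ spoiled neighbors.

Fix $i$. Let $\mathcal L_i$ be the set of $l\ne i$ with $\|Z_l-Z_i\|\le r$ and $y_l(G_l-a_{li}x_i)\le\frac32\eta\Lambda$. It does not depend on row $i$. It contains all weak $l\neq i$ in this ball, and its members satisfy $y_lG_l\le2\eta\Lambda$. By (9) and Lemma 2, w.h.p. $|\mathcal L_i|\le n^{(1-s-\kappa')_++o(1)}$ for all $i$.

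Let $S_i$ be the set of $j$ such that $\|Z_j-Z_{j'}\|\le r$ for some $j'\in\{i\}\cup\bigcup_{l\in\mathcal L_i}N_l$. This set contains the spoiled neighbors and does not depend on row $i$. W.h.p., for all $i$,
$$|S_i|\le n^{(1-s-\kappa')_++\delta+1-\kappa'+o(1)}\le n^{1-\Omega(1)}.$$
A Chernoff bound over row $i$ now gives $|N_i\cap S_i|=O(\bar p|S_i|+\log n)=o(\eta\Delta)$ for all $i$, w.h.p.

**Oscillating key functions.** The remaining constructions have $k=1$ and use an integer $M=\lceil n^a\rceil$ with $0<a<1$. Divide $[2,3]$ into $M$ equal intervals, and let $\psi_m$ be the tent function of height $1$ on the $m$-th. Put
$$Y_m=\sum_jy_j\psi_m(x_j),\qquad S_{im}=\sum_j(a_{ij}-\bar p)\psi_m(x_j).$$
W.h.p. both $\sum_j\psi_m(x_j)$ and $\sum_j\psi_m(x_j)^2$ are $\Theta(n/M)$ for all $m$. Given $X$, the $Y_m$ are independent with variance $\Theta(n/M)$. By Berry–Esseen, each exceeds half its standard deviation in absolute value with probability at least $1/2$, whatever its mean. Chernoff's and Hoeffding's inequalities then give, w.h.p.,
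$$\Omega(\sqrt{nM})\le\sum_m|Y_m|\le O\big(n\|\mu\|+\sqrt{nM\log n}\big). \tag{12}$$
If $a<\delta$, the same lower-bound argument applied to row $i$ gives, with probability $1-e^{-\Omega(M)}$,
$$\sum_m|S_{im}|=\Omega(\sqrt{\Delta M}). \tag{13}$$

For $\xi\in\{\pm1\}^M$ define
$$\psi_\xi=\sum_m\xi_m\Big(\psi_m-\frac{\bar p}{\Phi}\sum_j\psi_m(x_j)\Big).$$
Then $|\psi_\xi|\le2$ and $\mathrm{Lip}(\psi_\xi)\le2M$. By (11), uniformly in $\xi$,
$$U_i(\xi):=\sum_ja_{ij}\varphi(x_j)\psi_\xi(x_j)=\sum_m\xi_mS_{im}+O(\Lambda). \tag{14}$$
Suppose that $\xi$ is determined by $(X,y)$ and one row other than $i$. Conditioning on that row fixes only one entry of row $i$. So Bernstein's inequality gives, with probability at least $1-n^{-10}$,
$$\sum_m\xi_mS_{im}=y_i\lambda\bar p\sum_m\xi_mY_m+O(\Lambda). \tag{15}$$

**Construction C: repairing the clashes.** The last case of part 1 is $k=1$, $\delta/2<\kappa\le\delta$ and $2-2s<3\kappa-\delta$. Choose $\kappa'>\delta/2$ with $2-2s<3\kappa'-\delta$, and take $a=2\kappa'-\delta$. Then $a<\kappa'<\delta$ and $1-s<\kappa'$.

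We first show that w.h.p. every interval of length $2/M$ contains $x_l$ for only $O(\log^2n)$ nodes $l\in\mathcal R$. Every clash lies in one of the windows $[tr,(t+2)r)$, $t\in\mathbb Z$. A window has $o(1)$ weak nodes in expectation, so by Lemma 2 every window has $O(\log n)$ of them. The interval $[x_i-2/M,x_i+2/M]$ meets $O(n^{\delta-\kappa'})$ windows. By (9), the expected number of these that contain a clash is at most
$$n^{\delta-\kappa'}\,n^{2-2\kappa'-2s+o(1)}=o(1).$$
Each edge affects at most four windows. By Lemma 2, w.h.p. for all $i$, only $O(\log n)$ of these windows contain a clash. This proves the claim.

Let $\xi^l_m$ be the sign of $S_{lm}$, with zero counted as positive. With $g$ from Construction A, set
$$f(z,z')=\frac{g(z)}\Phi+\frac{\log n}{\sqrt M}\sum_{l\in\mathcal R}y_l\,(1-M|z-x_l|)_+\,\psi_{\xi^l}(z').$$
By the claim, the new term is $o(1)$ and has Lipschitz constant $O(\sqrt M\log^3n)=o(L)$. So $f$ is admissible.

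By (12), (14) and (15), w.h.p. $|U_i(\xi^l)|=O(\Lambda(1+\sqrt{\bar pM}))$ for all $l\ne i$. Hence the terms $l\ne i$ change (10) by
$$O\big(\Lambda(M^{-1/2}+\sqrt{\bar p})\log^3n\big)=o(\eta\Lambda),$$
and the nodes outside $\mathcal R$ remain correct. For $i\in\mathcal R$, by (13) and (14), the term $l=i$ contributes $y_i\,\Omega(\sqrt\Delta\log n)$. This dominates the rest of (10), which is $O(\Lambda)$. Part 1 is proved.

**Construction D: storing the communities in the keys.** We prove part 2. If $\beta>1/2$, then $s^*<0$ and part 1 applies. Otherwise choose $\nu<a<\beta$, let $\xi_m$ be the sign of $\lambda Y_m$, and take the admissible function $f=\psi_\xi(z')/\log n$. By (12), (14) and (15), the product of $y_i$ and (10) is at least
$$\Omega\Big(\frac{\sqrt{\lambda^2\bar pM}\,\sqrt\Delta}{\log n}\Big)-O(\Lambda).$$
This is positive because $\lambda^2\bar pM=n^{a-\nu+o(1)}$. □

**Remark 1.** *Like the oracle of Anonymous (2023), these constructions use the labels. Under Assumption 1, w.h.p. all labels can be recovered from the graph and a single known label.*

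## 6 GAT vs GCN

GCN has threshold $s=1$, by (9) and Theorem 1 with $\kappa=0$. Where Theorems 1 and 2 match and $s^*>0$, the distance between the means that GAT needs is therefore $\sqrt{s^*}$ times the distance that GCN needs.

### 6.1 When Lipschitz GAT is within a constant of GCN

**Corollary 1.** *Under Assumption 1, let $\beta^*=\min(1/2,\nu)$ for $k=1$, and $\beta^*=\frac{1+\delta}{2k}-\frac\delta2$ for $k\ge2$. If $\beta<\beta^*$, then $s^*>0$, and for $s<s^*$ w.h.p. no layer classifies perfectly. If $\beta>\beta^*$, then w.h.p. some layer classifies perfectly, even when $\mu=0$.*

*Proof.* The number $s^*$ is positive for $\kappa<(1+\delta)/2$ and negative for $\kappa>(1+\delta)/2$. Apply Theorems 1 and 2. □

For $\beta<\beta^*$ and $s<s^*$, community detection thus recovers a partition that no layer can express, even if the layer is given the answer.

### 6.2 How much better Lipschitz GAT is than GCN

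For $k=1$ and $\beta<\nu$, the threshold has four linear pieces.

| Range of $\beta$ | Threshold $s^*$ | Attained by |
|---|---|---|
| $\beta\le-\delta/2$ | $1$ | GCN |
| $-\delta/2<\beta\le0$ | $1-\beta/2-\delta/4$ | Construction A |
| $0<\beta\le\delta/2$ | $1-3\beta/2-\delta/4$ | Construction C |
| $\beta>\delta/2$ | $1-2\beta$ | Construction B |

If $\nu<1/2$, the required signal drops discontinuously to zero at $\beta=\nu$, where the score can store the communities. So the hypothesis $\beta<\nu$ in Theorem 1 cannot be dropped.

For $k\ge2$, the threshold is $1-\kappa/2$ when $\kappa<\delta$ and $1+\delta-2\kappa$ when $\kappa>\delta$. It jumps by $\delta/2$ at $\kappa=\delta$.

Taking $L=1$ gives $s^*=1-\delta/4$ for $k=1$ and $s^*=1-(k-1)\delta$ for $k\ge3$. With $k=3$ and $\delta>1/2$, a score that is both $1$-Lipschitz and uniformly $o(1)$ therefore classifies perfectly at $\mu=0$. Once the score may be fitted to the features, being bounded and Lipschitz does not keep GAT within a constant of GCN.

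## 7 Conclusion and limitations

We have found the perfect classification threshold and the error exponent of one data-dependent Lipschitz attention layer. The analysis has three limitations.

First, it does not determine the behavior at $s=s^*$, at $\beta=\nu$ for $k=1$, or at $\kappa=\delta>0$ for $k\ge2$. The last case includes $k=2$ with constant $L$.

Second, it covers one head without self-loops or edge features, under Assumption 1. In particular, it excludes $p/q\to\infty$ and degree $n^{1-o(1)}$.

Third, Theorem 1 applies to every training procedure for these layers, but Theorem 2 concerns what a layer can express on the given sample. We do not claim that its constructions generalize to a new graph.
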